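# Convergence of Stochastic Particle-Based Variational Bayesian Inference to Strict Local Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stochastic particle-based variational Bayesian inference (SPVBI) was introduced by Hu et al. for multiband WiFi sensing, with the guarantee that its limit points are stationary. Such points may be saddles of the variational objective. We prove that the unmodified algorithm converges almost surely to a strict local minimizer. This holds for every smooth likelihood, initial point and mini-batch size, provided that the prior lies outside a set that is negligible in both measure and category. No noise is injected, the initialization need not be random, and the sampling noise may vanish at the saddles. When the particles of each variable merge in the limit, the error decays exponentially in the sum of the step sizes.

**Index Terms**—Variational Bayesian inference, stochastic successive convex approximation, saddle avoidance, control-dependent sampling.

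## I. Introduction

WiFi devices can measure delay more accurately by combining separated frequency bands, but the resulting likelihood oscillates rapidly. Hu, Liu, Wan, Han and Zhao [1] handle this likelihood with SPVBI. Each unknown is represented by weighted particles, whose positions and weights are updated by a block version of stochastic successive convex approximation (SSCA) [2]. Their main result [1, Theorem 3] says that, almost surely, all limit points are stationary. This leaves much open, since a particle resting in a trough between two lobes also satisfies the stationarity condition.

Two features of SPVBI make it hard to say more. The first is its sampling noise, which takes finitely many values, has a law that depends on the current weights, and disappears once the particles have merged. The second is its initial state. The weights and averaged gradients start from fixed values, and the first projection can send an open set of initial positions to one point.

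Earlier guarantees fall into the three groups of Table I.

**Table I. Earlier convergence guarantees.**

| Category | Publications | Conclusion | Restriction |
|---|---|---|---|
| First-order analysis | [1]–[4] | Stationarity | Saddles are not excluded |
| Noise based | [5]–[8] | Saddle avoidance | Noise must act along unstable directions |
| Initialization based | [9]–[12] | Saddle avoidance | The full state must start from, or be perturbed to, a law with a density |

The closest results are [6] and [11]. Davis, Drusvyatskiy and Jiang [6] obtain convergence to local minimizers for generic linear tilts of the objective, using injected noise. Qiu, Ma, Milzarek and Zhang [11] need no excitation. They assume an initial state with a density, invertible updates, and sample maps that are differentiable near the saddle and driven by seeds independent of the initial state. SPVBI meets neither set of hypotheses. Our contributions are as follows.

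- **Convergence to strict local minimizers:** For generic priors, SPVBI converges almost surely to a nondegenerate local minimizer from any prescribed initial point. Neither excitation nor random initialization is needed.
- **Separation under control-dependent sampling:** We show that two suitably placed runs cannot both remain near a saddle with high probability. They share their samples while they are very close, and are maximally coupled afterwards.
- **Genericity in the prior alone:** A change of prior treats all particles alike and leaves the interactions between variables untouched. We show that this restricted class of perturbations still suffices to place two runs in that position.

Several tools are borrowed. Comparing two runs near a saddle appears in [13]. Time windows and the auxiliary iterate that removes momentum are standard [4], [14]. Invariant cones, and perturbation at a point that an orbit has not visited before, come from the Hadamard–Perron and Kupka–Smale theorems [15]. Our measure-theoretic notion of genericity is prevalence [16].

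Section II formulates the problem. Section III recalls the algorithm and states the results, and Section IV concludes. All proofs are in the Appendix.

*Notations:* $\mathbb E_t$ is the expectation given all samples drawn before iteration $t$. $P_E$ is the orthogonal projector onto a subspace $E$. The constant $C$ may change from line to line.

## II. System Model and Problem Formulation

### A. System Model

The unknowns $\Lambda_1,\dots,\Lambda_J$ lie in compact intervals $I_1,\dots,I_J$ of positive length. Up to a constant, the negative log-posterior is

$$F(\Lambda)=F_0(\Lambda)+\sum_{j=1}^J\psi_j(\Lambda_j).$$

Here $F_0$ is the negative log-likelihood and $\psi_j$ is the negative log-prior of $\Lambda_j$. In [1], $F_0$ is a scaled squared residual of the multiband signal model. We use only that $F_0$ is $C^3$.

We call $\psi\in\mathcal B=\prod_jC^3(I_j)$ the *prior*. Let

$$\chi_j(\Lambda_j)=\sum_{k\ge0}\theta_{jk}\Lambda_j^k/k!,$$

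where the $\theta_{jk}$ are independent and uniform on $[-1,1]$. A set $\mathcal N\subset\mathcal B$ is *negligible* if it is meager and, for every $\psi\in\mathcal B$ and $\varsigma>0$, almost surely $\psi+\varsigma\chi\notin\mathcal N$. Countable unions of negligible sets are negligible.

### B. Problem Formulation

Each variable has $N$ particles, with positions $x_{jp}$ and weights $y_{jp}$. Write $z=(x,y)$ and fix $0<\epsilon<1/N$. The objective minimized block by block in [1] is

$$\mathcal P:\quad\min_{z\in\mathcal Z}\ L(z)=\sum_{j,p}y_{jp}\ln y_{jp}+\sum_{p_1,\dots,p_J}y_{1p_1}\cdots y_{Jp_J}F(x_{1p_1},\dots,x_{Jp_J}),$$

where $\mathcal Z=\{z:x_{jp}\in I_j,\ y_{jp}\ge\epsilon,\ \sum_py_{jp}=1\}$.

Each block $b\in\{x_1,y_1,\dots,x_J,y_J\}$ has a surrogate constant $\Gamma_b>0$. Give the direction space $V$ of the affine hull of $\mathcal Z$ the inner product $\langle u,v\rangle=\sum_b2\Gamma_bu_b^Tv_b$. Norms, gradients, Hessians and the projection $\Pi$ onto $\mathcal Z$ all refer to this inner product.

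Let $U_j(\Lambda_j)$ be the mean of $F$ when the other variables are drawn independently from their particles. A point is *stationary* if $z=\Pi(z-\nabla L(z))$. Equivalently, each $x_{jp}$ is a Karush–Kuhn–Tucker point of $U_j$ on $I_j$, and for some numbers $\nu_j$,

$$y_{jp}=\max\{\epsilon,e^{\nu_j-U_j(x_{jp})}\}.\tag{1}$$

At a stationary point $z^*$, let $T=T_x\oplus T_y$ be the direction space of the smallest face containing $z^*$, split into positions and weights. Put $P=P_T$ and $H=P\nabla^2L(z^*)|_T$.

*Strict complementarity* means that $U_j'(x^*_{jp})\ne0$ for all particles at endpoints and that there is no tie in (1). It implies

$$\Pi(v)=z^*+P(v-z^*)\quad\text{for all }v\text{ near }z^*-\nabla L(z^*).\tag{2}$$

Under strict complementarity, $z^*$ is a strict local minimizer if $H\succ0$. We call it a *strict saddle* if instead $H$ has a negative eigenvalue.

A *cluster* $c$ is a maximal set of particles of one variable that have the same position $x_c$ at $z^*$. By (1), they also have the same weight $y_c$. The cluster is *interior* if $x_c$ is not an endpoint. The indicator vector of its position coordinates is denoted by $\mathbf 1_c$.

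## III. Stochastic Particle-Based Variational Bayesian Inference

### A. The SPVBI Algorithm

A sample $\omega=(\omega_1,\dots,\omega_J)$ lists, for each $j$, a mini-batch of $B$ index tuples $(p_i)_{i\ne j}$. Let $\hat U_j(\Lambda_j)$ be the average of $F(\Lambda_j,(x_{ip_i})_{i\ne j})$ over this mini-batch. The sample gradient $g(z,\omega)\in V$ has entries

$$g_{x_{jp}}=\frac{y_{jp}\hat U_j'(x_{jp})}{2\Gamma_{x_j}},\qquad g_{y_{jp}}=\frac{\ln y_{jp}+\hat U_j(x_{jp})-\hat\nu_j}{2\Gamma_{y_j}}.\tag{3}$$

The number $\hat\nu_j$ makes the entries of $g_{y_j}$ sum to zero and has no effect on the iterates. Let $Q(\omega|z)$ be the law under which all indices are drawn independently according to the weights. Then

$$\sum_\omega Q(\omega|z)g(z,\omega)=\nabla L(z).\tag{4}$$

Starting from $z^0\in\mathcal Z$ and $f^{-1}=0$, iteration $t$ visits the blocks in the order $x_1,y_1,\dots,x_J,y_J$ and sets

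$$\begin{aligned}f_b^t&=(1-\rho_t)f_b^{t-1}+\rho_tg_b(z^{t,b},\omega^t),\\ z_b^{t+1}&=(1-\gamma_t)z_b^t+\gamma_t\Pi_b(z_b^t-f_b^t).\end{aligned}\tag{5}$$

Here $z^{t,b}$ contains the latest values of all blocks. The mini-batch $\omega_j^t$ is drawn from the latest weights just before block $x_j$ is updated. This is Algorithm 2 of [1], with the averaged gradients divided by $2\Gamma_b$. The *state* $s_t=(z^t,f^{t-1})$ is a Markov chain.

**Assumption 1** (Step sizes). The numbers $\rho_t,\gamma_t\in(0,1]$ satisfy:

1. $\sum_t\gamma_t=\infty$ and $\gamma_t/\rho_t\to0$.
2. $\sum_t\bar\rho_t^{\,2}<\infty$, where $\bar\rho_t=\sup_{k\ge t}\rho_k$.

Divergence of $\sum_t\gamma_t$ is not listed in [1], but it is needed there too, because the iterates travel at most $\operatorname{diam}(\mathcal Z)\sum_t\gamma_t$. Condition 2 is slightly stronger than the square summability assumed in [1], and is the same for nonincreasing $\rho_t$. All schedules $\rho_t\asymp t^{-\kappa_1}$, $\gamma_t\asymp t^{-\kappa_2}$ with $1/2<\kappa_1<\kappa_2\le1$ are covered, including the one simulated in [1].

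### B. Convergence Analysis

We begin with the first-order statement. It is essentially [1, Theorem 3], and we prove it for completeness.

**Lemma 1** (Stationarity). *Under Assumption 1, almost surely $f^{t-1}-\nabla L(z^t)\to0$ and every limit point of $z^t$ is stationary.*

Call a stationary point *regular* if strict complementarity holds, $H$ is invertible, and $\langle\mathbf 1_c,H^{-1}\mathbf 1_c\rangle\ne0$ for each interior cluster $c$.

**Lemma 2** (Generic regularity). *For all priors outside a negligible set, $\mathcal P$ has finitely many stationary points and each is regular.*

At a strict saddle, let $E$ be the sum of the negative eigenspaces of $H$, and let $E'=T\ominus E$. The saddle is *silent* if $P_Eg(z^*,\omega)$ does not depend on $\omega$, and *excited* otherwise. Two runs that use the same samples separate according to the matrix

$$A=P\sum_\omega Q(\omega|z^*)\,\partial_zg(z^*,\omega)|_T,$$

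which in general differs from $H$.

**Lemma 3** (Silent saddles). *At a silent strict saddle, $E\subset T_x$. Moreover, $A$ preserves $E$ and $E'$, equals $H$ on $E$, and has only real nonnegative eigenvalues on $E'$.*

These lemmas are proved in Appendices A–C. The main result follows.

**Theorem 4** (Convergence of SPVBI to strict local minimizers). *Let Assumption 1 hold. Fix any $F_0\in C^3$, any $N,B\ge1$, any constants $\Gamma_b>0$, and any $z^0\in\mathcal Z$.*

1. *For every prior outside a negligible set, $z^t$ converges almost surely to a strict local minimizer $z^*$ of $\mathcal P$. The limit satisfies strict complementarity and $H\succ0$.*
2. *For each such prior there is $c_0>0$ such that, almost surely on the event that $z^*$ has one cluster per variable,*
$$\|z^t-z^*\|=O\Big(\exp\Big(-c_0\sum_{k<t}\gamma_k\Big)\Big).$$
3. *For every prior, almost surely $z^t$ does not converge to an excited strict saddle. In particular, if it converges to a point with strict complementarity, then $\langle v,Hv\rangle\ge0$ for all $v\in T_y$.*

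The proof is in Appendices D and E.

### C. Scope of the Result

Part 1 implies that every limiting particle is a strict local minimizer of its potential $U_j$. For $\kappa_2<1$, the rate in part 2 is faster than every power of $t$, even with $B=1$.

The negligible set depends on the data fixed in the theorem, and part 1 does not certify any particular prior. However, any given prior, including those of [1], is covered with probability one after a single tilt by $\varsigma\chi$, however small $\varsigma$ is. By Fubini's theorem, the conclusion then holds for Lebesgue-almost all initial positions, and hence for positions drawn from the prior.

Some priors must be excluded, even with random initial positions. Take $J=1$, $I_1=[-1,1]$, uniform initial weights and $\rho_0=\rho_1=\gamma_0=1$. Let $F(\Lambda)=N\Gamma_{x_1}\Lambda^2$ on $[1/2,1]$ and $F(\Lambda)=-\Lambda^2$ near zero. If all particles start in $[1/2,1]$, the first iteration moves them to zero, and the algorithm remains at this strict saddle forever.

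## IV. Conclusions

For generic priors, the stationarity guarantee of SPVBI improves to almost sure convergence to a strict local minimizer, with no change to the algorithm. The sampling noise rules out excited saddles, and genericity of the prior rules out silent ones. The result concerns local optimality for $\mathcal P$. It does not assert global optimality or bound the distance between the particles and the true posterior.

## Appendix

### A. Proof of Lemma 1

Let $G_t(s,\omega)$ collect the block gradients used in (5) when iteration $t$ starts from $s=(z,f)$. Let $Q_t(\omega|s)$ be the law of its sample. We use three estimates.

- **(E1)** $Q_t(\omega|s)\ge Q_{\min}:=\epsilon^{J(J-1)B}$.
- **(E2)** As functions of $s$, both $G_t(s,\omega)-g(z,\omega)$ and $Q_t(\omega|s)-Q(\omega|z)$ are bounded by $C\gamma_t$ and are $C\gamma_t$-Lipschitz.
- **(E3)** Replacing $\psi$ by $\psi+\varphi$ changes $G_t$ and $Q_t$ by at most $C\|\varphi\|_{C^1}$.

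The weight constraint gives (E1). By induction over the blocks, $d=z^{t,b}-z$ is bounded by $C\gamma_t$ and is $C\gamma_t$-Lipschitz in $s$. The same then holds for

$$\Phi(z+d)-\Phi(z)=\int_0^1\partial\Phi(z+\sigma d)\,d\;\mathrm d\sigma$$

whenever $\Phi$ is $C^2$. Applying this to $g$ and to the factors of $Q$ proves (E2). For (E3), use the same induction: $g$ is Lipschitz in $z$ and changes by at most $C\|\varphi\|_{C^1}$ at fixed $z$.

Put $e_t=f^{t-1}-\nabla L(z^t)$, $\tilde e_t=f^t-\nabla L(z^t)$ and $d_t=\Pi(z^t-f^t)-z^t$. These sequences are uniformly bounded, and $z^{t+1}=z^t+\gamma_td_t$. By (4) and (E2),

$$\tilde e_t=(1-\rho_t)e_t+\rho_t\zeta_t+O(\rho_t\gamma_t),\qquad\|e_{t+1}-\tilde e_t\|\le C\gamma_t\|d_t\|,$$

where the $\zeta_t$ are bounded martingale differences. The series $\sum_t\rho_t\zeta_t$ converges almost surely. Hence $u_t=e_t+\sum_{k\ge t}\rho_k\zeta_k$ satisfies $u_{t+1}=(1-\rho_t)u_t+o(\rho_t)$. Since $\sum_t\rho_t=\infty$, we get $e_t\to0$.

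The projection gives $\langle f^t,d_t\rangle\le-\|d_t\|^2$. With $W_t=L(z^t)+\|e_t\|^2$, Taylor's formula and Young's inequality yield

$$W_{t+1}\le L(z^t)-\tfrac14\gamma_t\|d_t\|^2+(1+C\gamma_t)\|\tilde e_t\|^2+C\gamma_t^2.$$

Also $\mathbb E_t\|\tilde e_t\|^2\le(1-2\rho_t)\|e_t\|^2+C\rho_t^2$. Taking expectations and summing over large $t$ shows that $\sum_t\gamma_t\|d_t\|^2<\infty$ almost surely.

The residual $\operatorname{res}(z)=\|\Pi(z-\nabla L(z))-z\|$ is Lipschitz, and $\operatorname{res}(z^t)-\|d_t\|\to0$. Thus $\liminf_t\operatorname{res}(z^t)=0$. For fixed $\delta>0$, each late passage of the residual from $\delta$ to $2\delta$ contributes a fixed positive amount to $\sum_t\gamma_t\|d_t\|^2$. There are only finitely many such passages, so the residual tends to zero. ∎

### B. Proof of Lemma 2

Fix a pattern consisting of the partition into clusters, the clusters at each endpoint, and the clusters of weight $\epsilon$. There are finitely many patterns. The points with this pattern form a relatively open subset $Z'$ of an affine space. Its direction space $T^s$ consists of the vectors of $T$ that are constant on clusters.

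At a stationary point, $T\ominus T^s$ is spanned by zero-sum vectors supported on the positions, or on the weights, of one cluster. Differentiation shows that these are eigenvectors of $H$, with respective eigenvalues

$$\frac{y_cU_j''(x_c)}{2\Gamma_{x_j}}=\frac{\langle\mathbf 1_c,H\mathbf 1_c\rangle}{\|\mathbf 1_c\|^2}\qquad\text{and}\qquad\frac1{2\Gamma_{y_j}y_c}.\tag{6}$$

In particular, $H$ preserves $T^s$.

Fix $\psi$ and consider $\psi+\varphi$, where $\varphi$ ranges over the space $\mathcal Q$ of $J$-tuples of polynomials of degree less than $3N$. For each $j$, choose a cluster $c_j$ of weight greater than $\epsilon$. For fixed $z\in Z'$, Hermite interpolation shows that

$$U_j'(x_c),\qquad U_j''(x_c),\qquad U_j(x_c)-U_j(x_{c_j})\ \ (c\ne c_j)\tag{7}$$

are independent affine functions of $\varphi$. The equation $P\nabla L(z)=0$ fixes exactly $\dim Z'$ of them: the first derivatives at interior clusters, and the differences at clusters of weight greater than $\epsilon$. Its solutions $(z,\varphi)$ therefore form a $C^1$ affine bundle $\Sigma$ over $Z'$, with $\dim\Sigma=\dim\mathcal Q$.

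Failure of strict complementarity, or a zero eigenvalue in (6), fixes one more of the numbers (7). This defines a null set in each fiber.

On a fiber, $H|_{T^s}$ varies only through the values $U_j''(x_c)$ at interior clusters, each of which enters one diagonal entry. Consider its determinant and the principal minors obtained by deleting one interior cluster's position. Each is a polynomial in these values, whose top coefficient is a positive multiple of the determinant of the weight block of $H|_{T^s}$. An empty determinant is read as one.

The determinant of the weight block does not depend on $\varphi$. For fixed positions, it is analytic on the convex set where the weights not fixed at $\epsilon$ are positive and have the prescribed sums. It is not identically zero. Indeed, if all but one of these cluster weights for each variable tend to zero, the entropy makes the block positive definite. So this determinant is nonzero for almost every $z\in Z'$.

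By Cramer's rule, the nonregular stationary pairs form a null subset of $\Sigma$. Their image under the $C^1$ projection to $\mathcal Q$ is null, because the dimensions agree.

The priors having a nonregular stationary point in a given compact subset of $Z'$ form a closed set. We have shown that this set is null on every translate of $\mathcal Q$. It is therefore nowhere dense, and it is negligible by Fubini's theorem. Countably many such compact sets cover all patterns.

Finally, (2) and the inverse function theorem show that regular stationary points are isolated. The stationary set is compact, so it is finite. ∎

### C. Proof of Lemma 3

Differentiating (4) gives

$$(H-A)v=P\sum_\omega g(z^*,\omega)\,\partial_zQ(\omega|z^*)v.\tag{8}$$

Since $Q$ depends only on the weights, $A=H$ on $T_x$. Since $\sum_\omega\partial_zQ(\omega|z^*)v=0$, silence gives $P_EA=P_EH$.

Interior particles satisfy $U_j'(x^*_{jp})=0$. Hence (3) shows that $A$ maps $T_y$ into itself. On $T_y$ it is self-adjoint, with $\langle v,Av\rangle=\sum_{j,p}v_{jp}^2/y^*_{jp}$.

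Let $Hu=-\lambda_uu$ with $\lambda_u>0$, and let $u_y$ be the weight part of $u$. Then

$$-\lambda_u\|u_y\|^2=\langle u,Hu_y\rangle=\langle u,Au_y\rangle=\langle u_y,Au_y\rangle\ge0.$$

Thus $E\subset T_x$ and $A=H$ on $E$. The identity $P_EA=HP_E$ shows that $A$ preserves $E'$.

On $E'=(T_x\ominus E)\oplus T_y$, the matrix $A$ is block triangular. One diagonal block is a compression of $H|_{E'}\succeq0$, and the other is positive definite. ∎

### D. Separation of Two Runs

Fix a prior $\psi$ and a stationary point $z^*$ with strict complementarity. Put $s^*=(z^*,\nabla L(z^*))$, and let $\mathcal U_r$ be the set of states within distance $r$ of $s^*$. Throughout, $r$ is small and all times exceed a large $t_*$. The constants $C$ do not depend on $r$ or $t_*$. The constants $C_\Theta\ge1$ may also depend on the window length $\Theta$ introduced below.

*1) Effective step sizes.* Define

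$$\mu_t=\sum_{k\ge t}\gamma_k\prod_{t<i\le k}(1-\rho_i),\qquad m_t=(1-\rho_t)\mu_t,\qquad h_t=\rho_t\mu_t,\qquad\beta_t=\frac{m_{t+1}}{\mu_t}.$$

We have $\gamma_t\le\mu_t\le\gamma_t+\sup_{k>t}\gamma_k/\rho_k$. So $\bar\mu=\sup_{t\ge t_*}\mu_t$ tends to zero as $t_*\to\infty$. Also $\mu_t=\gamma_t+m_{t+1}$, which gives $\beta_t\in[0,1]$ and $h_t=\gamma_t+m_{t+1}-m_t$. Thus $\sum_th_t=\infty$ and $\sum_th_t^2<\infty$.

Write $\tau_{k,l}=\sum_{k\le t<l}h_t$ and $\beta_{k,l}=\prod_{k\le t<l}\beta_t$. Then

$$\beta_{k,l}\tau_{k,l}\le\sum_{k\le t<l}h_t\beta_{t,l}\le\bar\mu,\qquad\sum_{t\ge k}h_t\beta_{k,t}\le2\bar\mu.\tag{9}$$

The first sum is at most $m_l$, by induction from $m_{t+1}=\beta_t(m_t+h_t)$. For the second, apply summation by parts to

$$h_t\beta_{k,t}=\mu_t(\beta_{k,t}-\beta_{k,t+1})+(m_{t+1}-m_t)\beta_{k,t}.$$

A *window* is an interval $[k,l]$ with $\Theta\le\tau_{k,l}\le\Theta+1$, where $\Theta\ge3$.

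*2) The difference of two runs.* Consider runs $s_t$ and $s_t'$ with priors $\psi$ and $\psi+\varphi$, where $\|\varphi\|_{C^1}\le1$. Primes refer to the second run, and $\Delta$ denotes the first minus the second. Set

$$v_t=m_t\Delta f^{t-1},\qquad w_t=P(\Delta z^t-v_t),\qquad n_t=\|(I-P)\Delta z^t\|+\|\varphi\|_{C^1},$$

$$Y_t=\|v_t\|+n_t,\qquad X_t=\|w_t\|+Y_t,\qquad D_t=G_t(s_t,\omega^t)-G_t'(s_t',\omega'^t).$$

While both runs are in $\mathcal U_r$, equations (2) and (5) give

$$w_{t+1}=w_t-h_tPD_t,\qquad v_{t+1}=\beta_t(v_t+h_tD_t).\tag{10}$$

The vector $(I-P)\Delta z^t$ is multiplied by $1-\gamma_t$, so $n_t$ is nonincreasing. We will decompose $D_t=\bar D_t+\xi_t+q_t$ so that $\mathbb E_t\xi_t=0$ and

$$\|\bar D_t\|\le CX_t,\qquad\|P\bar D_t-M_tw_t\|\le C\big((r+\bar\mu)\|w_t\|+Y_t\big),\qquad M_t\in\{H,A\}.\tag{11}$$

There are three kinds of steps. Their estimates follow from (4), (E2) and (E3), together with $\Delta z^t=w_t+O(Y_t)$ and $\gamma_t\|\Delta f^{t-1}\|\le2\|v_t\|$.

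- *Coupled step.* The samples follow a maximal coupling of their correct laws. They differ with probability at most $CX_t$. Taking $\bar D_t=\mathbb E_tD_t$ and $q_t=0$ gives (11) with $M_t=H$, and $\mathbb E_t\|\xi_t\|^2\le CX_t$.
- *Shared step.* The first run draws its sample correctly and the second copies it. The same choices give (11) with $M_t=A$, and $\|\xi_t\|\le CX_t$. By (E1), the relative entropy between the two correct sampling laws is at most $CX_t^2$.
- *Forced step.* This is used only when $\varphi=0$. The runs take prescribed samples $\omega^+$ and $\omega^-$. Set $\bar D_t=Hw_t$, $M_t=H$ and $\xi_t=0$. Then $q_t=g(z^*,\omega^+)-g(z^*,\omega^-)+O(r+\bar\mu)$.

**Lemma 5** (One window). *Suppose that (10) and (11) hold for $k\le t<l$, that $n_t$ is nonincreasing, and that $\tau_{k,l}\le\Theta+1$. Put*

$$R=X_k+\sum_{k\le t<l}h_t\|q_t\|,\qquad\Xi=\max_{k\le t\le l}\Big\|\sum_{k\le i<t}h_i\xi_i\Big\|.$$

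*Let $\bar w_k=w_k$ and $\bar w_{t+1}=(I-h_tM_t)\bar w_t-h_tPq_t$. Then, for $k\le t\le l$,*

$$\begin{aligned}X_t&\le C_\Theta(R+\Xi),\\ \|v_t\|&\le\beta_{k,t}\|v_k\|+C_\Theta(\Xi+\bar\mu R)+\sum_{k\le i<t}h_i\beta_{i,t}\|q_i\|,\\ \|w_t-\bar w_t\|&\le C_\Theta\big(Y_k+\Xi+(r+\bar\mu)R\big).\end{aligned}$$

*Proof.* We have $v_t=\beta_{k,t}v_k+\sum_{k\le i<t}h_i\beta_{i,t}D_i$. The weights $\beta_{i,t}\in[0,1]$ are monotone in $i$, so the terms containing $\xi_i$ contribute at most $2\Xi$. Hence

$$X_t\le2R+3\Xi+C\sum_{k\le i<t}h_iX_i,$$

and Gronwall's inequality gives the first bound. Substituting it into the formula for $v_t$ and using (9) gives the second.

Summing the second bound and using the last inequality of (9) yields $\sum_{k\le t<l}h_tY_t\le C_\Theta(Y_k+\Xi+\bar\mu R)$. The third bound now follows from (11) and Gronwall's inequality for $w_t-\bar w_t$. ∎

*3) Escape from a saddle.* Let $z^*$ now be a strict saddle, and let $\lambda$ be the smallest modulus of a negative eigenvalue of $H$. Consider a product of the matrices $I-h_tM_t$ over $k\le t<l$. Assume that all $M_t$ equal $H$, or that the saddle is silent and all steps with $M_t=A$ come first. The product preserves $E$ and $E'$, and

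$$\text{it expands }E\text{ by at least }e^{\lambda\tau_{k,l}/2}\text{ and has norm at most }Ce^{\lambda\tau_{k,l}/4}\text{ on }E'.\tag{12}$$

For the factors containing $A$, use Lemma 3. It allows an equivalent inner product on $E'$ in which $\langle Av,v\rangle\ge-\lambda\|v\|^2/8$, and hence $\|I-hA\|\le1+\lambda h/4$ for small $h$.

We say that $(\Delta s_k,\varphi)$ is *in the cone* if

$$\|P_{E'}w_k\|<\|P_Ew_k\|\qquad\text{and}\qquad Y_k<\eta\|P_Ew_k\|.\tag{13}$$

This condition is open and is invariant under multiplication by nonzero scalars. Let $\pi_k^\psi(s,\mathcal U)$ be the probability that SPVBI with prior $\psi$, started from $s$ at time $k$, is in $\mathcal U$ at all times $t\ge k$.

**Lemma 6** (Escape). *For each strict saddle there are $r,\eta,c_1>0$ and $t_*$ with the following properties.*

1. *If the saddle is excited, there are infinitely many $k$ such that $\pi_k^\psi(s,\mathcal U_r)\le1-c_1$ for all $s$.*
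2. *If it is silent and $(s-s',\varphi)$ is in the cone at a time $k\ge t_*$, then*
$$\pi_k^\psi(s,\mathcal U_r)+\pi_k^{\psi+\varphi}(s',\mathcal U_r)\le3/2.$$

*Proof.* We may assume that the starting states lie in $\mathcal U_r$. In part 2, (13) then gives $\|\varphi\|_{C^1}\le1$.

Consider a window that starts in the cone, has no forced steps, and satisfies the hypothesis of (12). Its *scale* is $a=\|P_Ew_k\|$, so $R\le3a$ if $\eta\le1$. Choose $\Theta$ with $e^{\lambda\Theta/2}\ge Ce^{\lambda(\Theta+1)/4}+3$, where $C$ is the constant in (12). Then choose $\eta$, and afterwards $\eta'$, $r$ and $\bar\mu$, small enough that Lemma 5 gives

$$\|w_l-\bar w_l\|\le a,\qquad Y_l\le Y_k+\eta a$$

whenever $\Xi\le\eta'a$ and both runs stay in $\mathcal U_r$. By (12), such a window ends in the cone with scale at least $2a$.

Say that a window *fails* if a partial sum of the $h_t\xi_t$, taken over steps begun before either run exits $\mathcal U_r$, exceeds $\eta'a$ in norm. Before failure or exit, Lemma 5 gives $X_t\le C_\Theta a$. Apply Chebyshev's inequality to the stopped martingale. The failure probability, conditional on the past at the start of the window, is at most

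$$\frac{C_\Theta}{\eta'^2}\Big(\sum_{\text{shared}}h_t^2+\frac1a\sum_{\text{coupled}}h_t^2\Big).\tag{14}$$

Since $w_t$ is bounded in $\mathcal U_r$, the scale cannot double forever. Thus, along consecutive windows, some run exits unless some window fails. After a failure or an exit, all steps that are not forced are taken to be coupled.

*Part 1.* Choose a unit eigenvector $u\in E$ and samples $\omega^\pm$ such that

$$\langle u,g(z^*,\omega^+)-g(z^*,\omega^-)\rangle=2c_2>0.$$

Split time into consecutive stretches on which $1\le\sum h_t\le2$. The sums of $h_t^2$ over these stretches are positive and tend to zero. Hence infinitely many stretches have a sum $\sigma$ that is at least as large as all later ones.

Start both runs from the same state at the beginning $k$ of such a stretch, with $\varphi=0$. Force the $K$ steps of this stretch that have the largest $h_t$, and couple all other steps. Here $K\le1/\bar\mu$ is chosen below. Let $a_0$ be the sum of $h_t$ over the forced steps. Every other step of the stretch has $h_t\le a_0/K$, so

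$$\sigma\le(\bar\mu+2/K)a_0.$$

Assign the scale $a_0$ to the first window $[k,l]$. It has $Y_k=0$ and $R\le Ca_0$, so (14) applies to it. At forced steps $\langle u,q_t\rangle\ge c_2$, and therefore

$$\|P_E\bar w_l\|\ge c_2e^{\lambda(\Theta-2)/2}a_0,\qquad\|P_{E'}\bar w_l\|\le Ce^{\lambda\Theta/4}a_0.$$

By (9), $\beta_{t,l}\le\bar\mu$ at each forced step. Take $\Theta$ large enough at the outset, and the subsequent constants small enough. Lemma 5 then shows that, barring failure or exit, the first window ends in the cone with scale at least $2a_0$.

Each window meets at most $\Theta+3$ stretches, and the scales at least double. By (14), the total failure probability is at most $C_\Theta\eta'^{-2}(\bar\mu+2/K)$. This is at most $1/2$ once $K$, and then $t_*$, are large enough.

One of the two runs therefore exits with probability at least $1/4$. Its law is that of SPVBI with $K$ prescribed samples. By (E1), the true exit probability is at least $c_1=Q_{\min}^K/4$.

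*Part 2.* In a window of scale $a$, share step $t$ if $\bar\rho_t\ge a$, and couple it otherwise. Since $\bar\rho_t$ is nonincreasing, the shared steps come first.

Suppose that the first coupled step lies in a window of scale $a_1$. From that step onwards, $h_t\le\bar\mu\bar\rho_t\le\bar\mu a_1$. As the scales double, the bounds (14) have total at most

$$C_\Theta\eta'^{-2}\Big(\sum_{t\ge t_*}h_t^2+2(\Theta+1)\bar\mu\Big).$$

For large $t_*$, the probability that both runs stay forever is thus at most $1/4$.

The first run has its correct law. To treat the second, compare our construction with the one in which shared samples are drawn from the second run's sampling law. In that construction the second run has its correct law. At every shared step, $X_t\le C_\Theta a\le C_\Theta\bar\rho_t$. By the chain rule, the relative entropy of the two constructions is at most $C_\Theta\sum_{t\ge t_*}\bar\rho_t^{\,2}$. By Pinsker's inequality, their total variation distance is at most $1/4$ for large $t_*$. Consequently

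$$\pi_k^\psi(s,\mathcal U_r)+\Big(\pi_k^{\psi+\varphi}(s',\mathcal U_r)-\tfrac14\Big)-1\le\tfrac14.\qquad∎$$

### E. Proof of Theorem 4

**Part 3.** By Lemma 1, almost surely $z^t\to z^*$ implies $s_t\to s^*$. By the Lindelöf property, the states $s^*$ of all excited saddles are covered by the interiors of countably many sets $\mathcal U_r$ from Lemma 6.

Fix one such set and a time $k_0$. Let $\mathcal T$ be the event that $s_t\in\mathcal U_r$ for all $t\ge k_0$. Lemma 6 gives $\mathbb E_k\mathbf 1_{\mathcal T}\le1-c_1$ for infinitely many $k$. By Lévy's zero–one law, $\mathcal T$ has probability zero. This proves the first assertion. The second follows from Lemma 3, which gives $T_y\subset E'$ at a silent saddle.

**Part 1.** We proceed in five steps.

*Step 1: The exceptional priors.* A *word* is a finite sequence of samples. Along a fixed word, the states are continuous functions of the prior. The *record* of a prior along a word lists, for each projection performed, the face whose relative interior contains the result.

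Let $\mathcal S$ be the countable family of Borel subsets of $\mathcal B$ obtained by prescribing a word, a record, and one of the following conditions:

- (a) A specified particle position at a specified time equals another one.
- (b) Such a position equals a specified coordinate of some stationary point in a closed ball $O$.
- (c) $\pi_l^\psi(s_l,\mathcal U)>3/4$, where $l$ is the length of the word and $\mathcal U$ is a closed ball of states.

All balls have rational radii and centers in fixed countable dense sets. Let $\mathcal D$ be the set of nonzero $J$-tuples of polynomials with rational coefficients. We claim that every $\psi$ outside a negligible set has the following property:

$$\psi\in S\in\mathcal S,\ \varphi\in\mathcal D\quad\Longrightarrow\quad\psi+\delta_i\varphi\in S\ \text{ for some }0\ne\delta_i\to0.\tag{15}$$

For fixed $S$ and $\varphi$, the set where (15) fails is co-analytic. It is therefore universally measurable and has the Baire property [17, Section 21]. It meets every line parallel to $\varphi$ in a set of isolated points, which is countable. The Kuratowski–Ulam theorem [17, Theorem 8.41] says that a set with the Baire property and meager sections is meager, so this set is meager. Any finite collection of the $\theta_{jk}$ has a density, so Fubini's theorem gives the measure condition. This proves the claim.

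Fix a prior satisfying (15) and the conclusion of Lemma 2. The stationary set is finite and $z^{t+1}-z^t\to0$. By Lemma 1, $z^t$ converges almost surely to a regular stationary point. In view of part 3, it remains to exclude silent saddles.

Suppose that the event $\mathcal A=\{s_t\to s^*\}$ has positive probability for a silent saddle $z^*$. If $H$ were positive semidefinite on $T^s$, then (6) would give $H\succeq0$. So there is an eigenvector $u\in E\cap T^s$. By Lemma 3, $u\in T_x$. After a change of sign, $u$ is positive on some interior cluster $c$ of some variable $j$.

*Step 2: Differentiation with respect to the prior.* Along a word, replace each projection by the projection onto the affine hull of its recorded face. With prior $\psi+\delta\varphi$, the resulting states are $C^1$ in $\delta$ near zero, after extending $F$ slightly beyond the box. They are the true states whenever the record is unchanged.

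Denote their derivatives at zero by $\dot s_t[\varphi]$. By (3), $\dot s_t[\varphi]$ is a linear function of the values of $\varphi$ at positions occupied up to time $t$, and of its derivatives at positions occupied *before* time $t$.

By (15), any equality between two positions along a word also holds between their derivatives, for all $\varphi\in\mathcal D$. By density, this extends to all $C^1$ directions $\varphi$.

*Step 3: No particle of variable $j$ ever equals $x_c$.* Suppose that along some word this first happens at time $t$, with $x_{jp}^t=x_c$. Choose a ball $O$ that contains $z^*$ in its interior and contains no other stationary point. Apply (15) with condition (b).

The resulting stationary points in $O$ converge to $z^*$. By (2) and the implicit function theorem, they eventually lie on the branch through $z^*$ whose derivative is

$$\dot z^*[\varphi]=-H^{-1}P\nabla\Big(\sum_{i,p'}y_{ip'}\varphi_i(x_{ip'})\Big)\Big|_{z=z^*}.$$

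Hence $\dot x_{jp}^t[\varphi]=\dot x^*_{jp'}[\varphi]$ for $p'\in c$. This holds for $\varphi\in\mathcal D$, and by density for all $C^1$ directions.

Choose $\varphi$ with zero values and derivatives at all the finitely many points involved, except that $\varphi_j'(x_c)=1$. The left side is zero by the choice of $t$. Since $H^{-1}\mathbf 1_c\in T^s$, the right side is a nonzero multiple of $\langle\mathbf 1_c,H^{-1}\mathbf 1_c\rangle$. This contradicts regularity.

*Step 4: Some particle of $c$ eventually visits only new positions.* Call $x_{jp}^t$ *new* if no particle of variable $j$ occupied it before time $t$.

Suppose that $x_{jp}^t$ is new and that its projection in iteration $t$ lands in the interior of $I_j$. Choose $\varphi$ with zero values and derivatives at all positions up to time $t+1$, except that $\varphi_j'(x_{jp}^t)=1$. Then $\dot s_k[\varphi]=0$ for $k\le t$, whereas

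$$\dot x_{jp}^{t+1}[\varphi]=-\frac{\gamma_t\rho_ty_{jp}^t}{2\Gamma_{x_j}}\ne0.$$

By Step 2, $x_{jp}^{t+1}$ cannot equal an earlier position. So it is new as well.

On $\mathcal A$, the particles of $c$ converge to $x_c$ without reaching it, and the other particles of variable $j$ eventually stay away from $x_c$. Particles of $c$ therefore occupy new positions at arbitrarily late times. By (2), their projections eventually land in the interior of $I_j$. Hence some particle of $c$ occupies a new position at every sufficiently late time.

*Step 5: A change of prior that enters the cone.* Let $\eta$ be given by Lemma 6. Choose a ball $\mathcal U$ as in (c) that is a neighborhood of $s^*$ and lies inside the set $\mathcal U_r$ of that lemma. Keeping $\eta$ and $\mathcal U$ fixed, we now choose new values of $\Theta$, $\eta'$ and $r$.

Take a late window $[k,l]$. For $t\ge k$, let $S_t$ be the set of particles of $c$ whose position at time $t$ was not occupied before time $k$. Consider a word along which $s_k,\dots,s_{l-1}\in\mathcal U_r$. A sum of narrow bumps gives a direction $\varphi$ with $\|\varphi\|_{C^1}\le2$ such that:

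- $\varphi$ vanishes at all positions up to time $l$;
- $\varphi_j'(x_{jp}^t)=1$ for $k\le t<l$ and $p\in S_t$;
- its derivatives vanish at all other positions up to time $l$.

For small $r$, no particle outside $c$ visits the points in the second item during $[k,l)$. Thus $\dot s_k=0$. Form $w_t$ and $v_t$ from $\dot s_t$ in place of $\Delta s_t$, and set $n_t=\|(I-P)\dot z^t\|=0$. These satisfy (10) with

$$D_t=\partial_sG_t(s_t,\omega^t)\dot s_t+q_t,\qquad q_t=\frac1{2\Gamma_{x_j}}\sum_{p\in S_t}y_{jp}^t\mathbf e_{jp}+O(\gamma_t),$$

where $\mathbf e_{jp}$ is the coordinate vector of $x_{jp}$.

Although $\varphi$ depends on the whole word, this recursion determines $\dot s_t$ from the samples drawn before time $t$. It therefore defines an adapted process, which we stop on leaving $\mathcal U_r$. Split the first term of $D_t$ into its conditional mean $\bar D_t$ and a remainder $\xi_t$. As for a shared step, (11) holds with $M_t=A$, and $\|\xi_t\|\le CX_t$. Lemma 5 and the stopping argument used for (14) give, for $\eta'\le1$,

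$$\Pr(\Xi>\eta')\le C_\Theta\eta'^{-2}\sum_{t\ge k}h_t^2\longrightarrow0\qquad(k\to\infty).$$

By Lévy's zero–one law, $\pi_l^\psi(s_l,\mathcal U)\to1$ almost surely on $\mathcal A$. Combine this with Step 4 and $\Pr(\mathcal A)>0$. For any fixed $\Theta,\eta',r$ and all large $k$, there is a word such that

$$s_t\in\mathcal U_r\ \text{ and }\ S_t\ne\emptyset\quad(k\le t<l),\qquad\Xi\le\eta',\qquad\pi_l^\psi(s_l,\mathcal U)>3/4.$$

Along this word, $\langle u,q_t\rangle\ge c_3>0$ and $\|q_t\|\le C$. All contributions to $\langle u,\bar w_l\rangle$ have the same sign. Keeping those with $\tau_{k,t}<1$, and using (12) on $E'$, we obtain

$$\|P_E\bar w_l\|\ge c_4e^{\lambda\Theta/2},\qquad\|P_{E'}\bar w_l\|\le C(\Theta+1)e^{\lambda\Theta/4},$$

where $c_4>0$ does not depend on $\Theta$. Choose $\Theta$ such that

$$c_4e^{\lambda\Theta/2}-1>\max\big\{C(\Theta+1)e^{\lambda\Theta/4}+1,\ 3/\eta\big\}.$$

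Then take $\eta'$ and $r$ small and $k$ large. Lemma 5 and (9) give $\|w_l-\bar w_l\|\le1$ and $\|v_l\|\le1$. Since $\|\varphi\|_{C^1}\le2$, the pair $(\dot s_l[\varphi],\varphi)$ is in the cone (13). The word is now fixed and the cone is open, so we may replace $\varphi$ by an element of $\mathcal D$ that is close to it in $C^1$.

Apply (15) with condition (c). It gives priors $\psi+\delta_i\varphi$ with the same record, whose states $s_l^{(i)}$ satisfy

$$s_l^{(i)}=s_l+\delta_i\dot s_l[\varphi]+o(\delta_i),\qquad\pi_l^{\psi+\delta_i\varphi}(s_l^{(i)},\mathcal U)>3/4.$$

For large $i$, the pair $(s_l-s_l^{(i)},\delta_i\varphi)$ is in the cone, while the two probabilities of staying in $\mathcal U$ have sum greater than $3/2$. This contradicts Lemma 6. The limit is therefore almost surely a regular stationary point with $H\succ0$.

**Part 2.** There are finitely many possible limits. Fix one with $H\succ0$ and one cluster per variable. Then $g(z^*,\omega)=\nabla L(z^*)$ for every $\omega$. So $s^*$ is fixed by every update, and $A=H$ by (8). Compare the algorithm with the constant run $s_t'=s^*$, using shared steps and $\varphi=0$.

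Split time into windows, and define failure as in Lemma 6 with scale $X_k$. A window fails with probability at most $C_\Theta\eta'^{-2}\sum_{k\le t<l}h_t^2$. By the Borel–Cantelli lemma, only finitely many windows fail.

Choose $\Theta$ so large that $\|\prod_t(I-h_tH)\|$, $\prod_t(1-\gamma_t)$ and $\beta_{k,l}$ are at most $1/8$ on every late window. On a window without failure or exit, Lemma 5 gives

$$Y_l\le\tfrac18Y_k+\delta X_k,\qquad\|w_l\|\le\tfrac18\|w_k\|+C_\Theta Y_k+\delta X_k,$$

where $\delta=C_\Theta(\eta'+r+\bar\mu)$. For small $\delta$, the quantity $\|w_t\|+8C_\Theta Y_t$ is at least halved over each such window. Within the window, $\|z^t-z^*\|\le X_t\le C_\Theta X_k$. On the event $z^t\to z^*$, this applies almost surely to all late windows. Since $\sum_{k<t}(h_k-\gamma_k)$ is bounded, the stated rate follows. ∎

## References

[1] Z. Hu, A. Liu, Y. Wan, T. X. Han, and M. Zhao, "A two-stage multiband WiFi sensing scheme via stochastic particle-based variational Bayesian inference," arXiv:2207.10427.

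[2] A. Liu, V. Lau, and B. Kananian, "Stochastic successive convex approximation for non-convex constrained stochastic optimization," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[3] B. M. Idrees, L. Arora, and K. Rajawat, "Constrained stochastic recursive momentum successive convex approximation," arXiv:2404.11790.

[4] J. Qiu, B. Ma, and A. Milzarek, "Convergence of SGD with momentum in the nonconvex setting: A time window-based analysis," arXiv:2405.16954.

[5] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, 1990.

[6] D. Davis, D. Drusvyatskiy, and L. Jiang, "Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization," arXiv:2108.11832.

[7] P. Bianchi, W. Hachem, and S. Schechtman, "Stochastic subgradient descent escapes active strict saddles on weakly convex functions," *Math. Oper. Res.*, vol. 49, 2024.

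[8] A. S. Bedi, K. Rajawat, and V. Aggarwal, "Escaping saddle points with the successive convex approximation algorithm," arXiv:1903.01932.

[9] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent converges to minimizers," arXiv:1602.04915.

[10] A.-A. Muşat and N. Boumal, "A non-autonomous center-stable set theorem for saddle avoidance in optimization," arXiv:2603.02782.

[11] J. Qiu, B. Ma, A. Milzarek, and J. Zhang, "Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework," arXiv:2608.03001.

[12] J. Chae and D. Kim, "Understanding schedule-free methods in nonconvex optimization: Rate guarantees and escaping saddles," arXiv:2607.09167.

[13] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, "How to escape saddle points efficiently," in *Proc. ICML*, 2017.

[14] V. B. Tadić, "Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema," *Stochastic Process. Appl.*, vol. 125, 2015.

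[15] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*. Cambridge Univ. Press, 1995.

[16] B. R. Hunt, T. Sauer, and J. A. Yorke, "Prevalence: A translation-invariant 'almost every' on infinite-dimensional spaces," *Bull. Amer. Math. Soc.*, vol. 27, 1992.

[17] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.
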